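# Dichotomy and Its Failure for Soft Constraints over Divisible Residuated Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of finding an optimal solution to a soft constraint satisfaction problem, for a fixed finite language on a finite domain, evaluated over a totally ordered divisible residuated lattice (DRL chain). We assume that combined values can be compared in polynomial time, and nothing else about the language.

We obtain three results. (i) If the chain is *commensurable*, meaning that no bounded component has two infinitesimals of irrational ratio, then every such language is polynomial-time solvable or NP-hard. This covers finite chains, continuous triangular norms, and lexicographic rational costs with or without truncation. (ii) If P ≠ NP, the dichotomy is false for DRL chains in general: it fails for a language with four functions on a four-element domain, over an MV-chain. (iii) If P ≠ NP, the dichotomy holds over all the chains of a variety of DRLs exactly when the variety omits both Chang's algebra $\mathbf C$ and the ordinal sum $\mathbf 2\oplus\mathbf C$.

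## 1 Introduction

In a soft constraint satisfaction problem (soft CSP), each constraint grades assignments by elements of a valuation structure, and one looks for an assignment whose combined grade is best [SFV95, BMR97]. Bova [B08] proposed divisible residuated lattices (DRLs) as a common setting for these problems. He related the totally ordered ones to the fair valuation structures of Cooper and Schiex [CS04], and used residuation to enforce hyperarc consistency. He also recalled the two aims of the subject: designing filtering algorithms and characterizing tractable cases. We take up the second aim, and ask whether every finite language over a DRL chain is polynomial-time solvable or NP-hard.

Over the two-element chain, this is the theorem of Bulatov and Zhuk [Bul17, Z20]. For rational costs under addition, the programme of [CCJK06] was completed by Thapper and Živný for finite costs [TZ16]. When infinite costs are allowed, it was reduced to the crisp case by Kozik and Ochremiak [KO15] and by Kolmogorov, Krokhin and Rolínek [KKR17]. One ingredient of the finite-cost theory has been formalized over ordered cancellative monoids [D26]. We know of no published classification over general DRL chains.

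Two features of these chains obstruct the known proofs. First, some costs may be infinitesimal with respect to others. The usual passage to a core with constants then fails, because the gadget that should fix a variable may be too cheap. Second, addition may be truncated, so that a constraint can be afforded once but not twice. Its effect cannot be amplified by repetition.

We prove that the dichotomy survives both features over commensurable chains (Theorem 5.1). The first is handled by a filtering algorithm that prunes values by comparing powers of a fractional solution. The second is handled by a pumping lemma, which removes truncation after boundedly many guesses. Without commensurability, and assuming P ≠ NP, the dichotomy fails even over a fair valuation structure (Theorem 6.1). Together, these results determine the varieties of DRLs whose chains have a dichotomy (Theorem 6.2). We do not classify the individual languages over incommensurable chains.

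Several ideas are borrowed. Hardness through cyclic operations follows [KO15]. Lemma 4.3 reworks the symmetrization argument of [KTZ15, KKR17]; we prove it in full because we need it for real costs. The linear relaxation we use is the one underlying optimal soft arc consistency [CGS07]. The counterexample uses Ladner's delayed diagonalization [L75], which Bodirsky and Grohe applied to infinite-domain CSPs [BG08]. Here the domain and the language are finite, and the diagonalization takes place in the binary expansion of one cost.

**Outline.** Section 2 defines the problems. Section 3 reduces problems over DRL chains to problems with costs in ordered groups. Sections 4 and 5 treat untruncated and truncated costs respectively. Section 6 gives the counterexample and the classification of varieties.

## 2 Soft Constraint Languages

In this section, we fix the computational setting and record two known results.

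A *valuation structure* $\mathbf A$ is a bounded poset with a commutative, associative, monotone operation $\odot$ whose identity is the top element $\top$. A *language* $\Gamma$ over $\mathbf A$ is a finite set of $A$-valued functions of positive arity on a finite domain $D$.

An *instance* has finitely many variables and a finite multiset of constraints. A constraint $c$ applies a function $f_c\in\Gamma$ to a tuple of variables, its *scope*. The value of an assignment is the $\odot$-product of its values on the constraints. The problem $\mathrm{CSP}(\Gamma)$ is to find an assignment of maximal value.

We call $\Gamma$ *effective* if two products of its values, written out as words, can be compared in polynomial time. A search problem is *NP-hard* if a polynomial-time oracle machine decides SAT with it, whichever correct answers the oracle returns.

An operation $g$ is *cyclic* if $g(a_1,\dots,a_p)=g(a_2,\dots,a_p,a_1)$. It *preserves* a relation if the relation is closed under coordinatewise application of $g$.

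**Fact 2.1** [BJK05, BK12, Bul17, Z20]. *Let $\Lambda$ be a finite set of relations on $D$, and let $p>|D|$ be prime. If a cyclic operation of arity $p$ preserves $\Lambda$, then in polynomial time one can solve a crisp instance over $\Lambda$ or report that it has no solution. Otherwise, deciding solvability is NP-complete.*

**Fact 2.2** [GS66]. *Every subset of $\mathbb N^t$ definable in Presburger arithmetic is a finite union of translates of submonoids of $\mathbb N^t$.*

## 3 Divisible Residuated Chains

In this section, we explain the restriction to chains, and translate their values into costs.

**Definition 3.1 (DRL).** A *DRL* is a bounded lattice with a commutative monoid operation $\odot$, having identity $\top$, and an operation $\to$, such that
$$x\odot z\le y\iff z\le x\to y,\qquad x\wedge y=x\odot(x\to y).$$

Beyond chains, a classification would include the search versions of all finite promise CSPs [BBKO21]. Such a problem is given by finite relational structures with a homomorphism $\mathbb S\to\mathbb T$. The task is to find a homomorphism $\mathbb X\to\mathbb T$, under the promise that $\mathbb X$ maps to $\mathbb S$.

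**Proposition 3.1.** *For each such pair there is a language over the eight-element Boolean algebra that is polynomial-time solvable if and only if this task is.*

*Proof.* Use the domain $S\sqcup T\sqcup\{*\}$. For each relation symbol $R$, take the function with value $\{1,2\}$ on $R^{\mathbb S}$, $\{3\}$ on $R^{\mathbb T}$, $\{1\}$ on $(*,\dots,*)$, and $\emptyset$ elsewhere. Discard unconstrained variables. Under the promise, an optimal assignment has value $\{1,2\}$ or $\{3\}$, and so yields a homomorphism to $\mathbb T$.

Conversely, run a search algorithm up to its time bound. If it returns a homomorphism to $\mathbb T$, this is optimal. Otherwise the promise fails, and the constant assignment $*$ is optimal. QED

From now on, all groups are abelian and totally ordered.

**Fact 3.1** [AM03, BF00, CDM00]. *In a DRL chain, $A\setminus\{\top\}$ is partitioned into intervals such that $a\odot b=a$ whenever $a<b$ lie in different intervals. Each interval together with $\top$ is a* component. *Each component has an order-reversing isomorphism onto either the nonnegative cone of a group under addition, or an interval $[0,u]$ of a group under addition truncated at $u$.*

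We call the image of a value its *cost*, and components of the second kind *bounded*. An element $a$ is *infinitesimal with respect to* $b$ if $n|a|<b$ for all $n$. The infinitesimals of a bounded component are taken with respect to $u$. The *ratio* of positive elements $a,b$ is $\sup\{m/n\mid mb\le na\}\in[0,\infty]$.

**Definition 3.2 (Commensurability).** A DRL chain is *commensurable* if the ratio of any two positive infinitesimals of a bounded component is rational or infinite.

In this case, each finitely generated group of infinitesimals of a bounded component is isomorphic to some lexicographically ordered $\mathbb Z^\ell$. Indeed, the quotients of its consecutive convex subgroups embed in $\mathbb R$ with rational ratios, and so are cyclic.

Unbounded components are unrestricted. Finite chains and the chains of continuous triangular norms are commensurable, since their bounded components have no positive infinitesimals. Truncations of the lexicographic $\mathbb Q^\ell$ are commensurable too.

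A *cost language* $\Delta$ takes values in $G_{\ge0}\cup\{\infty\}$, for a group $G$. The cost $I(x)$ of an assignment is the sum of its costs on the constraints, and $x$ is *feasible* if $I(x)<\infty$. The problem $\mathrm{MIN}(\Delta,u)$ asks for an assignment of least cost if that cost is below $u$, and for any assignment otherwise. We allow $u=\infty$. The problem is *listable* if a polynomial-time algorithm outputs a list of assignments containing a correct answer.

Let $W$ be a component containing a value of $\Gamma$ other than $\top$. Define $\Gamma_W$ by replacing values in $W$ by their costs, values in higher components by $0$, and values in lower components by $\infty$. Define $\Gamma_W^0$ by further replacing all finite costs by $0$. The *cost problems* of $\Gamma$ are $\mathrm{MIN}(\Gamma_W,\infty)$ for unbounded $W$, and both $\mathrm{MIN}(\Gamma_W,u)$ and $\mathrm{MIN}(\Gamma_W^0,\infty)$ for bounded $W$.

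**Proposition 3.2.** *Let $\Gamma$ be an effective language over a DRL chain. If one of its cost problems is NP-hard, so is $\mathrm{CSP}(\Gamma)$. If all are listable, then $\mathrm{CSP}(\Gamma)$ is polynomial-time solvable.*

*Proof.* By Fact 3.1, an optimal assignment correctly answers every cost problem.

Conversely, we may assume that $\Gamma$ has a value other than $\top$. Let $W$ be the component of the optimal value, or the highest relevant component if that value is $\top$. If $W$ is unbounded or the optimal cost is below $u$, then every correct answer for $\Gamma_W$ is optimal. Otherwise, every correct answer for $\Gamma_W^0$ is optimal. So the best member of the finitely many lists is optimal. QED

## 4 Filtering over Totally Ordered Groups

In this section, we classify the problems $\mathrm{MIN}(\Delta,\infty)$. We also obtain a local description of optimal assignments, which Section 5 needs.

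The finite costs of $\Delta$ lie in an ordered vector space $\mathbb Q^m$, with $m\ge1$. Let $\mathbb Q^m=K_0\supset\dots\supset K_k=0$ be its convex subspaces, and write $\le_j$ and $\equiv_j$ for comparison modulo $K_j$. By Hölder's theorem, there are $\mathbb Q$-linear maps $\lambda_j:\mathbb Q^m\to\mathbb R$ such that, for $a\in K_{j-1}$, we have $a\ge_j0$ if and only if $\lambda_j(a)\ge0$.

Within proofs and subroutines, constraints may carry positive rational weights. Let $\mathrm{Opt}_j(I)$ be the set of feasible assignments of least cost modulo $K_j$. Thus $\mathrm{Opt}_0(I)$ consists of the feasible assignments, and $\mathrm{Opt}_k(I)$ of the optimal ones. Let $r$ be the largest arity in $\Delta$, and let $p$ be the least odd prime above $|D|$.

**Definition 4.1 (Cyclic Language).** A *symmetry* of an instance is a permutation $\sigma$ of its variables, with $\sigma^p=\mathrm{id}$, that preserves its weighted constraints. The language $\Delta$ is *cyclic* if, for each feasible instance and each symmetry $\sigma$ of it, some optimal assignment is $\sigma$-invariant.

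**Lemma 4.1 (Hardness).** *If $\Delta$ is not cyclic, then $\mathrm{MIN}(\Delta,\infty)$ is NP-hard.*

*Proof.* Take a counterexample $(J,\sigma)$, clear the denominators of its weights, and put $R=\mathrm{Opt}_k(J)$. If a cyclic $p$-ary operation $g$ preserved $R$, then for $x\in R$ the assignment $g(x,x\sigma,\dots,x\sigma^{p-1})\in R$ would be invariant. So the crisp problem over $R$ is NP-complete. Replace each constraint of a crisp instance by a copy of $J$. If the crisp instance has solutions, they are exactly the optimal assignments. QED

Until Theorem 4.1, assume that $\Delta$ is cyclic. Let $\Lambda_j$ be the set of relations of arity at most $r$ preserved by every operation that preserves all the sets $\mathrm{Opt}_j(J)$. It contains the full relations and the projections of these sets on scopes, and it is closed under intersection.

**Lemma 4.2 (Cores).** *For each $i<k$ there is $C_i\subseteq D$ such that:*

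*(i) every feasible instance has a member of $\mathrm{Opt}_{i+1}$ with all its values in $C_i$;*

*(ii) crisp instances over $\Lambda_i\cup\Lambda_{i+1}\cup\{\{b\}\mid b\in C_i\}$ are polynomial-time solvable.*

*Proof.* Let $\mathcal P$ be the set of operations preserving all the sets $\mathrm{Opt}_i(J)$ and $\mathrm{Opt}_{i+1}(J)$. We first find a cyclic $p$-ary $g\in\mathcal P$. There are finitely many candidates, so it suffices to treat any finite family of instances $J$.

For $j\in\{i,i+1\}$, build an instance $E_j$ on the variable set $D^p$. For each $J$ in the family and all $x_1,\dots,x_p\in\mathrm{Opt}_j(J)$, it contains a copy of $J$ in which $v$ is replaced by $(x_1(v),\dots,x_p(v))$. A coordinate projection is optimal modulo $K_j$ on all these copies at once.

Hence every optimal assignment $g$ of $E_i+nE_{i+1}$ is optimal modulo $K_i$ on every copy. For large $n$, it is also optimal modulo $K_{i+1}$ on every copy in $E_{i+1}$. The cyclic shift is a symmetry, so $g$ can be chosen cyclic.

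Now take a unary $\theta\in\mathcal P$ with image $C_i$ of least size. This gives (i). By minimality, $\tau(a)=\theta(g(a,\dots,a))$ permutes $C_i$. Choose $q$ such that $\tau^{q+1}$ fixes $C_i$ pointwise. Then $\tau^q\theta g\in\mathcal P$ is cyclic and preserves each $\{b\}\subseteq C_i$, so Fact 2.1 gives (ii). QED

In the next lemma, each variable has a *sort* $v$ from a finite set, and ranges over a finite nonempty set $B_v$. Operations act separately on each sort. Let $f$ be a function of finitely many such variables, with values in $\mathbb R\cup\{\infty\}$. An *$f$-sum* is a finite sum of copies of $f$ applied to variables of the right sorts; unused variables are allowed.

**Lemma 4.3 (Symmetrization).** *Suppose that:*

*(a) every $a\in B_v$ is the $v$th entry of a tuple $(a_{v'})_{v'}$ such that $f$ is finite when each variable of sort $v'$ receives $a_{v'}$;*

*(b) whenever a sort-preserving permutation $\sigma$ of the variables, with $\sigma^p=\mathrm{id}$, permutes the summands of an $f$-sum, that sum has a $\sigma$-invariant minimizer.*

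*Then for every $f$-sum $g$ and all assignments $x_1,\dots,x_n$, there is an $n$-ary operation $s$, invariant under all permutations of its arguments, such that*
$$n\,g(s(x_1,\dots,x_n))\le g(x_1)+\dots+g(x_n).$$

*Proof.* We use induction on $n$, the case $n=1$ being trivial. For $X=(x_1,\dots,x_n)$, write $g(X)=\sum_l g(x_l)$. A *transformation* $\Phi$ is a family of maps $B_v^n\to B_v^n$ commuting with permutations of coordinates. It acts on $X$ variable by variable.

Call $(g,X)$ *reduced* if $g(X)<\infty$ and $g(\Phi X)\ge g(X)$ for all $\Phi$. The transformations giving equality for all reduced pairs form a monoid $\mathcal E$. A disjoint sum of finitely many witnesses gives a reduced pair $(h,Y)$ such that $h(\Phi Y)=h(Y)$ only for $\Phi\in\mathcal E$.

We claim that for each $z\in B_v^n$, some $\Phi\in\mathcal E$ has $\Phi(z)_1=\Phi(z)_2$. The claim suffices. By symmetry it applies to any two coordinates, and transformations preserve equalities between coordinates. Composing, we get $\Phi\in\mathcal E$ that sends every tuple to a constant tuple. Given $(g,X)$ of finite value, choose $\Psi$ minimizing $g(\Psi X)$. Then $(g,\Psi X)$ is reduced, and $\Phi\Psi=(s,\dots,s)$ with $s$ as required.

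To prove the claim, assume $z_1\ne z_2$ and put
$$b(a,a')=\min\{h(\Phi Y)-h(Y)\mid \Phi(z)_1=a,\ \Phi(z)_2=a'\}.$$
A transformation is an assignment of a value $\Phi(t)_l$ to each orbit of pairs $(t,l)$ under coordinate permutations, and $h(\Phi Y)$ is an $f$-sum in these variables. So, up to a constant, $b$ is an $f$-sum minimized over hidden variables. We have $b\ge0$ and $b(z_1,z_2)=0$. By (a), every $b(a,a)$ is finite. We need $b(d,d)=0$ for some $d$.

Let $n=2$. Swapping the coordinates is a transformation, so $b(z_2,z_1)=0$. The sum of $b$ around a directed cycle of odd length $p^t$ therefore has minimum at most $b(z_1,z_1)$. By (b), this minimum is $p$ times the minimum for length $p^{t-1}$. Thus $p^t\min_d b(d,d)\le b(z_1,z_1)$ for all $t$, and the claim follows.

Let $n\ge3$, and let $O=\{\Phi(z)\mid\Phi\in\mathcal E\}$. With $y\in O$ associate the pairs
$$\rho_1=(y_1,y_2),\qquad \rho_2=(y_2,y_1),\qquad \rho_l=(y_l,y_l)\quad(l\ge3).$$
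Then $b(\rho_1)=0$. Put $T(y)=\sum_{l\ge2}b(\rho_l)$. For a symmetric $(n-1)$-ary operation $s$, define $\Phi_s(t)_l=s(t_{-l})$, where $t_{-l}$ omits the $l$th entry. The $l$th pair associated with $\Phi_s(y)$ is $s(\rho_{-l})$.

Fix $L\subseteq\{2,\dots,n\}$. Take a disjoint sum of $M$ copies of $h$ evaluated at each $Y_{-l}$, and one copy of $b$ evaluated at $\rho_{-l}$ for each $l\in L$. The induction hypothesis gives $s$ with
$$M\big(h(\Phi_sY)-h(Y)\big)+\sum_{l\in L}b(s(\rho_{-l}))\le\frac1{n-1}\sum_{l\in L}\sum_{l'\ne l}b(\rho_{l'}).$$
If the right side is finite and $M$ is large, then $\Phi_s\in\mathcal E$, so $\Phi_s(y)\in O$. The choice $L=\{2\}$ shows that $T$ is finite somewhere on $O$. At such a point, the choice $L=\{2,\dots,n\}$ gives $T(\Phi_s(y))\le\frac{n-2}{n-1}T(y)$. As $O$ is finite, some $y$ has $T(y)=0$, and then $b(y_3,y_3)=0$. QED

A *fractional assignment* $\mu$ of $I$ consists of rational probability distributions $\mu_v$ on $D$, and $\mu_c$ on the finite-cost tuples of $f_c$. The $l$th marginal of $\mu_c$ must be the distribution of the $l$th variable of $c$. Its cost $I(\mu)$ is the weighted sum of the expected costs.

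A *cover* of $I$ is an instance $J$ whose variables and constraints are mapped onto those of $I$, respecting functions and scopes. Each fibre carries a positive rational probability distribution, subject to the same marginal condition. The weight of a constraint over $c$ is its probability times the weight of $c$. Assignments of $I$ lift to $J$ with the same cost. Each feasible assignment $y$ of $J$ pushes forward to a fractional assignment $y_*$ with $I(y_*)=J(y)$.

The *power* $\mu^n$ is the following cover. Its variables are the $(v,a_1,\dots,a_n)$ with each $a_i$ in the support of $\mu_v$. Its constraints are the $(c,t_1,\dots,t_n)$ with each $t_i$ in the support of $\mu_c$, their scopes being read coordinatewise. Fibres carry the product distributions. Thus $\mu^0=I$, and each of the $n$ coordinate assignments of $\mu^n$ has cost $I(\mu)$.

In the next two lemmas, $I$ is feasible and has least cost $w^*$.

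**Lemma 4.4 (Lower Bound).** *Let $1\le j\le k$, and let $B_v$ be the set of values taken at $v$ by members of $\mathrm{Opt}_{j-1}(I)$. If each $\mu_v$ is supported in $B_v$, then $I(\mu)\ge_j w^*$.*

*Proof.* By induction on $j$, we may assume $I(\mu)\equiv_{j-1}w^*$. Let $n$ be a common denominator of $\mu$. Define a cover $J$ like $\mu^n$, but keep only the $n$-tuples whose empirical distribution is exactly $\mu_v$ or $\mu_c$, and use uniform distributions. Its coordinate assignments $y_1,\dots,y_n$ have cost $I(\mu)$.

Obtain $J_\varepsilon$ by attaching to each variable of $J$, say over $v$, a fresh copy of $I$ at its variable $v$. The weights of the copies are multiplied by a rational $\varepsilon>0$.

For $i<j$, the set $\mathrm{Opt}_i(J_\varepsilon)$ consists of the feasible assignments whose cost on $J$, and unscaled cost on each copy, is $\equiv_i w^*$. This is clear for $i=0$. If it holds for $i-1$, then the lemma at level $i$ applies to the pushforward from $J$ of each member of $\mathrm{Opt}_{i-1}(J_\varepsilon)$. All these costs are therefore $\ge_i w^*$, and an optimal assignment of $I$, used everywhere, attains equality.

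Give sort $v$ to the variables over $v$ and to the copies of $v$. Let $f$ equal $\lambda_jJ_\varepsilon$ on $\mathrm{Opt}_{j-1}(J_\varepsilon)$, and $\infty$ elsewhere. The members of $\mathrm{Opt}_{j-1}(I)$ verify condition (a) of Lemma 4.3. They are also optimal modulo $K_{j-1}$ on all summands of any sort-respecting sum of copies of $J_\varepsilon$. Hence, apart from unused variables, $\mathrm{Opt}_{j-1}$ of such a sum is the set where the corresponding $f$-sum is finite. Since $\Delta$ is cyclic, (b) follows.

By the hypothesis on $\mu$, each $y_l$ extends to a member of $\mathrm{Opt}_{j-1}(J_\varepsilon)$. Apply Lemma 4.3 to these extensions. The resulting assignment is constant on each fibre of $J$. It thus defines an assignment $x$ of $I$ with $I(x)\equiv_{j-1}w^*$ and
$$\lambda_j(w^*)\le\lambda_j(I(x))\le\lambda_j(I(\mu))+O(\varepsilon).$$
Let $\varepsilon$ tend to $0$. QED

Call a cover $J$ *$j$-faithful* if the following holds for every $i<j$ and $b\in C_i$: whenever a member of $\mathrm{Opt}_i(J)$ takes the value $b$ at a variable over $v$, some member of $\mathrm{Opt}_i(I)$ takes the value $b$ at $v$.

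**Lemma 4.5 (Faithful Covers).** *Let $J$ be $j$-faithful.*

*(i) The least cost of $J$ is $\equiv_j w^*$.*

*(ii) If each tuple in the support of each $\mu_c$ is taken by a member of $\mathrm{Opt}_j(J)$ on some constraint over $c$, then $I(\mu)\equiv_j w^*$.*

*Proof.* The case $j=0$ is trivial. For (i), take $y\in\mathrm{Opt}_j(J)$ with values in $C_{j-1}$, and apply Lemma 4.4 to $y_*$. Lifting gives the reverse inequality.

For (ii), let $\nu$ be the average of $y_*$ over $y\in\mathrm{Opt}_j(J)$. For an assignment $z$ of $\nu^1$, let $zy$ send a variable $v'$ of $J$ over $v$ to $z(v,y(v'))$. The cost of $z$ is the average of the costs $J(zy)$. So the least cost of $\nu^1$ is $\equiv_jw^*$, and for $i\le j$, $z\in\mathrm{Opt}_i(\nu^1)$ forces every $zy\in\mathrm{Opt}_i(J)$. Hence $\nu^1$ is $j$-faithful.

Consider all fractional assignments $\eta$ with the same supports as $\nu$. The covers $\eta^1$ differ only in their weights. We show by induction that they have the same set $\mathrm{Opt}_i$ for each $i\le j$, which is clear for $i=0$. If this holds below $i$, they are all $i$-faithful, so their least costs are all $\equiv_iw^*$. Any $\eta$ in the family is a proper convex combination of any given $\eta'$ and a third member. Therefore $\mathrm{Opt}_i(\eta^1)\subseteq\mathrm{Opt}_i((\eta')^1)$, as needed.

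The coordinate assignment lies in $\mathrm{Opt}_j(\nu^1)$, hence in every $\mathrm{Opt}_j(\eta^1)$. So $I(\eta)\equiv_jw^*$ throughout the family. Take $\eta=(\nu+\mu)/2$. QED

We cannot yet compute the sets $B_v$ of Lemma 4.4, because Lemma 4.2 lets us test only values in the cores. The algorithm instead removes values until the powers of a fractional assignment become faithful. Put $N=|D|^r$, and let $X_j(I,w)$ be the set of feasible assignments of cost $\equiv_jw$.

**Algorithm:** Filter$_j$

**Input:** A weighted instance $I$ with at least one constraint, and $w\in\mathbb Q^m$.

**Output:** A crisp instance over $\Lambda_j$ with the scopes of $I$.

```
Filter_j(I, w)
 1  if j = 0 then return the finite-cost tuples of each constraint
 2  if Filter_0(I, w) has no solution then return empty relations
 3  D_v ← D for every variable v
 4  repeat
 5     L ← { μ | every μ_v is supported in D_v, and I(μ) ≡_j w }
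 6     if L is empty then return empty relations
 7     μ ← a member of L with largest supports
 8     foreach i < j, n < N, b in C_i, variable (v, ā, a) of μ^(n+1) do
 9        if Test succeeds then remove a from D_v
10  until no value was removed
11  return, for each c, the least relation of Λ_j containing the support of μ_c
```

*Test* succeeds if both of the following hold.

- Filter$_i(\mu^n,w)$ has no solution with value $b$ at $(v,\bar a)$.
- Lemma 4.2(ii) finds a solution $y$ of Filter$_i(\mu^{n+1},w)$ with value $b$ at $(v,\bar a,a)$. This $y$ is feasible, and every fractional assignment of $I$ supported within the supports of $y_*$ has cost $\equiv_iw$.

**Lemma 4.6 (Complexity).** *Filter$_j$ runs in polynomial time.*

*Proof.* The rational subspaces $K_i$ and the finite sets $\Lambda_i$ and $C_i$ are fixed. Line 7 averages one solution of a rational linear program for each value or tuple that can have positive probability. The last condition of Test is also checked by linear programming. Every pass but the last removes a value. The powers have polynomial size, and the recursion has depth at most $k$. QED

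**Lemma 4.7 (Soundness and Completeness).** *Every member of $X_j(I,w)$ solves Filter$_j(I,w)$. If $w\le_jI(x)$ for all feasible $x$, then there are no other solutions.*

*Proof.* We use induction on $j$, the case $j=0$ being clear.

Let $x\in X_j(I,w)$ lie in the current domains. Then $x$ belongs to $L$, so it lies within the supports of $\mu$. Suppose that Test succeeds with $a=x(v)$. Put
$$y'(v',\bar a')=y(v',\bar a',x(v')).$$
This is a feasible assignment of $\mu^n$, and $y'_*$ is supported within the supports of $y_*$. So $y'\in X_i(\mu^n,w)$, and $y'$ solves Filter$_i(\mu^n,w)$. But $y'(v,\bar a)=b$, a contradiction. Hence no value of $x$ is ever removed, and $x$ solves the output.

For the second assertion, we may assume that Line 11 is reached. Then $I$ is feasible, with least cost $w^*\ge_jw$. We show by induction on $i\le j$ that $\mu^0,\dots,\mu^N$ are $i$-faithful. This is vacuous for $i=0$.

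If they are $i$-faithful, their least costs are $\equiv_iw^*$. Since $\mu^1$ has an assignment of cost $I(\mu)\equiv_jw$, we get $w\equiv_iw^*$. When $i<j$, the outer induction now shows that Filter$_i(\mu^n,w)$ has solution set $\mathrm{Opt}_i(\mu^n)$. By Lemma 4.5(ii), every solution $y$ meets the additional conditions in Test.

No value was removed in the last pass. So if $b\in C_i$ occurs in $\mathrm{Opt}_i(\mu^{n+1})$ at $(v,\bar a,a)$, it occurs in $\mathrm{Opt}_i(\mu^n)$ at $(v,\bar a)$. Descending to $\mu^0=I$ proves $(i+1)$-faithfulness.

Thus $\mu^N$ is $j$-faithful, $w\equiv_jw^*$, and the coordinate assignments lie in $\mathrm{Opt}_j(\mu^N)$. Let $t_1,\dots,t_N$ list the support of $\mu_c$, with repetitions if necessary. The projection of $\mathrm{Opt}_j(\mu^N)$ on the scope of $(c,t_1,\dots,t_N)$ belongs to $\Lambda_j$ and contains this support. So it contains the relation returned for $c$. By Lemma 4.5(ii), every solution of the output has cost $\equiv_jw$. QED

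**Theorem 4.1.** *Let $\Delta$ be a cost language over a group $G$. If $\Delta$ is not cyclic, then $\mathrm{MIN}(\Delta,\infty)$ is NP-hard. If $\Delta$ is cyclic, then:*

*(i) $\mathrm{MIN}(\Delta,\infty)$ is listable;*

*(ii) if $S$ is the set of assignments of a feasible instance that are optimal modulo a convex subgroup of $G$, then every assignment that agrees on each scope with some member of $S$ belongs to $S$.*

*Proof.* Hardness is Lemma 4.1. An instance with $e$ constraints has polynomially many candidate costs $w$, namely the sums of $e$ finite values of $\Delta$. For each, list a solution of Filter$_k(I,w)$, or any assignment if there is none. By Lemma 4.7, the entry for $w=w^*$ is optimal.

In (ii), $S=\mathrm{Opt}_j(I)$ for some $j$, and this is the solution set of Filter$_j(I,w^*)$. QED

## 5 The Dichotomy over Commensurable Chains

In this section, we reduce truncated costs to untruncated ones.

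Fix $\mathrm{MIN}(\Delta,u)$ with $0<u<\infty$. Let $G$ be generated by $u$ and the finite costs, and let $H$ be its group of infinitesimals with respect to $u$. We assume that $H=\mathbb Z^\ell$, ordered lexicographically.

Introduce variables $z_d$, for $d\in D$, called *anchors*. A *context* is an instance $F$ on the anchors. The *pattern* of an assignment $y$ is the map $h:d\mapsto y(z_d)$, and we write $F(h)=F(y)$.

Let $J$ be an instance whose variables include the anchors. An assignment $y$ is *stable* for $(F,J)$ if $F(y)+nJ(y)<u$ for all $n\ge1$. Its *limit cost* is $(F(y),J(y))\in G^2$. We order $G^2$ totally by declaring $(a,b)>0$ if $a+nb>0$ for all large $n$.

We encode limit costs by a language $\Delta_F$ over $G^2$, on the domain $D^D\times D$. Its functions can be finite only when all arguments have the same first coordinate $h$, with $F(h)<u$. Subject to this, their finite values are as follows.

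- For each $f\in\Delta$, there is a function of cost $(F(h),f(\bar a))$, where $\bar a$ lists the second coordinates, provided that $F(h)+nf(\bar a)<u$ for all $n\ge1$.
- There is a binary *link*, of cost $(F(h),0)$.
- For each $d\in D$, there is a unary *mark*, of cost $(F(h),0)$ at $(h,h(d))$.

To encode $J$, translate its constraints, put the mark $d$ on $z_d$, and link all pairs of variables. Feasible assignments of the encoding correspond to stable assignments of $(F,J)$. If the encoding has $e$ constraints, their costs are $(eF(y),J(y))$. The map $(a,b)\mapsto(ea,b)$ is an embedding of ordered groups, so the factor $e$ affects no comparison.

**Lemma 5.1 (Simulation).** *For each context $F$, the problem $\mathrm{MIN}(\Delta_F,\infty)$ reduces in polynomial time to $\mathrm{MIN}(\Delta,u)$.*

*Proof.* Treat the connected components of an instance separately. A feasible assignment uses a single $h$ on each. Identify every variable carrying the mark $d$ with $z_d$, which may identify anchors with each other. Delete marks and links, and translate the remaining constraints back into an instance $J$. Feasible assignments again correspond to stable ones.

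We query the instance $F+nJ$, for a large constant $n$. There are finitely many patterns and constraint costs, so $n$ can be chosen to give every unstable assignment cost at least $u$.

The limit costs of two stable assignments differ by $(a,b)$, where $a$ lies in a fixed finite set and $b\in H$. If $a\notin H$, the sign of $a+nb$ does not depend on $n$. If $a\in H$, it does not depend on $n$ once $n$ exceeds the absolute values of the coordinates of $a$. So $F+nJ$ orders the stable assignments by limit cost. QED

Given an assignment $x$, extend it by $x(z_d)=d$. To *anchor* a variable $v$ is to identify it with $z_{x(v)}$.

**Lemma 5.2 (Pumping).** *Suppose that every $\Delta_F$ is cyclic. There is a constant $M$ with the following property. Let $x$ be an optimal assignment of $I$, of cost below $u$. After anchoring at most $M$ variables, $I$ splits as $F+J$, where $F$ is a context with at most $M$ constraints, and $x$ is a stable assignment of least limit cost.*

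*Proof.* Regard contexts as vectors of multiplicities. Let $\mathcal Y$ be the set of contexts $F$ such that $F(\mathrm{id})<u$ and $F(\mathrm{id})\le F(h)$ for all $h$.

The set $\mathcal Y$ is Presburger definable. Indeed, some fixed number of non-infinitesimal costs always sums to at least $u$. So for each $h$, either there are that many and $F(h)\ge u$, or their multiplicities form one of finitely many vectors. In each case, every remaining comparison of finite costs asks for the sign of $g+\varphi(F)$, with $g\in G$ fixed and $\varphi$ a linear map into $H$. This sign is constant if $g\notin H$, and is a lexicographic condition on integers otherwise.

Anchoring all the variables of $I$ gives a context $\bar I$ with $\bar I(h)=I(hx)$, so $\bar I\in\mathcal Y$. By Fact 2.2, $\bar I=F+\bar J$, where $F$ belongs to a fixed finite list and $F+n\bar J\in\mathcal Y$ for all $n$. Choose constraints of $I$ that give rise to $F$, anchor just their variables, and let $J$ consist of the other constraints. Then:

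- $x$ is stable, and is optimal for $F+J$;
- no stable assignment of the form $hx$ has smaller limit cost than $x$.

Both properties persist under further anchoring.

Suppose that the limit cost of $x$ exceeds the least one by $(a,b)>0$. Optimality for $F+J$ gives $a+b\le0$, so
$$0<b\le-a<nb\quad\text{for large }n.$$
As $b\in H$, also $a\in H$, and their first nonzero coordinates have the same index $j$. Moreover $1\le b_j\le|a_j|\le\kappa$, for a constant $\kappa$ depending only on $F$. Call $(j,b_j)$ the *gap*.

Let $S$ be the set of stable assignments whose limit cost exceeds the least one by an amount infinitesimal with respect to $(a,b)$. No $hx$ lies in $S$. Apply Theorem 4.1(ii) to the encoding of $J$. For each $h$, it gives a scope on which no member of $S$ with pattern $h$ agrees with $hx$.

Anchor the variables of these $|D|^{|D|}$ scopes. Every assignment of the new instance with pattern $h$ agrees with $hx$ on all anchored variables. Hence no member of $S$ survives.

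Suppose that $x$ still has a positive excess $(a',b')$, with gap $(j',b'_{j'})$. Then $(a,b)-(a',b')$ is positive and is not infinitesimal with respect to $(a,b)$. If $j'<j$, or if $j'=j$ and $b'_j>b_j$, this difference would be negative. If the gaps were equal, it would be infinitesimal. So either $j'>j$, or $j'=j$ and $b'_j<b_j$. After at most $\ell\kappa$ rounds, $x$ has least limit cost. QED

**Theorem 5.1.** *Let $\Gamma$ be an effective language over a commensurable DRL chain. Suppose that $\Gamma_W$ is cyclic for every relevant unbounded component $W$, and that $\Gamma_W^0$ and all the $(\Gamma_W)_F$ are cyclic for every relevant bounded component $W$. Then $\mathrm{CSP}(\Gamma)$ is polynomial-time solvable. Otherwise, it is NP-hard.*

*Proof.* Hardness follows from Theorem 4.1, Lemma 5.1 and Proposition 3.2. For tractability, it remains to show that $\mathrm{MIN}(\Delta,u)$ is listable when $\Delta=\Gamma_W$ and $W$ is bounded.

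Enumerate the polynomially many ways to identify at most $M$ variables with anchors and to split off a context $F$ with at most $M$ constraints. Only finitely many languages $\Delta_F$ arise. For each choice, apply Theorem 4.1(i) to the encoding of the remaining instance, and read the listed assignments as assignments of $I$.

If $x$ is optimal and has cost below $u$, then by Lemma 5.2 some list contains an assignment $y$ with the same limit cost as $x$. Hence $I(y)=F(y)+J(y)=I(x)$. QED

## 6 An Intermediate Language

In this section, we show that commensurability cannot be dropped, and we classify the varieties of DRLs accordingly.

Let $\beta$ be a positive element of $\mathbb R+\mathbb R\epsilon$, where $\epsilon$ is a positive infinitesimal. Order $\mathbb Z\times\mathbb Z\times(\mathbb Z+\beta\mathbb Z)$ lexicographically, and abbreviate $(0,0,t)$ by $t$. Let $\mathbf C_\beta$ be the MV-chain with costs $[0,u]$, where $u=(1,0,0)$. It is fair in the sense of [CS04].

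Put $\omega=(1,-1,0)$. Then $\omega+t<u$ for every $t$, whereas $2\omega>u$.

The domain of $\Gamma_\beta$ consists of the pairs $(a,m)\in\{0,1\}^2$. A variable is *selected* if $a=1$, and $m$ is its *mode*. The four functions have the following costs:
$$P(a,m)=\beta a,\qquad Q(a,m)=1-a,\qquad B(a,m)=\omega+1-m,$$
$$E\big((a,m),(a',m')\big)=\begin{cases}0&\text{if }m=m'\text{ and }a+a'\ge m,\\ u&\text{otherwise.}\end{cases}$$
Thus $B$ offers a saving of $1$ for using mode $1$, in which the selected variables must cover the $E$-edges.

**Lemma 6.1.** *Let $\gamma=c/d$, for positive integers $c,d$. Then $\mathrm{CSP}(\Gamma_{\gamma-\epsilon})$ is polynomial-time solvable, and $\mathrm{CSP}(\Gamma_{\gamma+\epsilon})$ is NP-hard.*

*Proof.* If a variable carries $q$ copies of $P$ and $q'$ copies of $Q$, selecting it changes the cost by its *weight* $q\beta-q'$.

Let $\beta=\gamma-\epsilon$. If $B$ occurs at least twice, all assignments have value $\bot$. Otherwise, consider the assignment that uses mode $0$ and selects the variables of nonpositive weight. It is optimal if $B$ does not occur.

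Suppose that $B$ occurs once. A better assignment must use mode $1$ on the $E$-component of the variable carrying $B$. Its selected variables of positive weight must have total weight below $1$. We may assume that it uses mode $0$ elsewhere and selects all variables of nonpositive weight. A positive weight has $q\gamma-q'\ge1/d$, and so exceeds $1/(2d)$. It therefore suffices to try all sets of fewer than $2d$ variables of positive weight.

Let $\beta=\gamma+\epsilon$. Given a graph, put $E$ on its edges, and put $d$ copies of $P$ and $c$ copies of $Q$ on each vertex. Every vertex has weight $d\epsilon$. Add a variable carrying $B$, joined by $E$ to every vertex. The saving of $1$ exceeds any multiple of $\epsilon$. So an optimal assignment uses mode $1$ and selects a minimum vertex cover of the graph. QED

**Theorem 6.1.** *If $\mathrm P\ne\mathrm{NP}$, there is an irrational $\alpha\in(0,1)$ such that the operations and the order of $\mathbf C_\alpha$ are polynomial-time computable, while $\mathrm{CSP}(\Gamma_\alpha)$ is neither polynomial-time solvable nor NP-hard.*

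*Proof.* We run a computation in stages $i=1,2,\dots$. Let $t_i$ be the total number of steps made by the end of stage $i$. Put $t_0=e_0=0$, and
$$e_{i+1}=e_i+t_i+1,\qquad \alpha_i=\sum_{n=1}^i(-1)^{n+1}2^{-e_n},\qquad \beta_i=\alpha_i+(-1)^i\epsilon.$$
The positive rational $\alpha_i$ is determined when stage $i$ begins. Fix effective enumerations of the polynomially clocked machines and oracle machines.

At stage $i=2n$, search exhaustively for an instance of $\mathrm{CSP}(\Gamma_{\beta_i})$ on which the $n$th machine fails to return an optimal assignment.

At stage $i=2n-1$, search for a formula on which the $n$th oracle machine decides SAT incorrectly. Its queries are answered by the algorithm of Lemma 6.1 for $\Gamma_{\beta_i}$.

Since $\mathrm P\ne\mathrm{NP}$, Lemma 6.1 shows that every stage ends.

Let $\alpha=\lim\alpha_i$. The difference $\alpha-\alpha_i$ has sign $(-1)^i$ and absolute value below $2^{-e_{i+1}}$. For integers $q,q'$, the number $q\alpha_i-q'$ is a multiple of $2^{-e_i}$. Consequently,
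$$\operatorname{sign}(q\alpha-q')=\operatorname{sign}(q\beta_i-q')\qquad\text{whenever }|q|\le2^{t_i}.\tag{1}$$
In particular, $\alpha$ is irrational.

Every instance examined at stage $i$ has at most $t_i$ constraints. By (1), it has the same optimal assignments for $\alpha$ as for $\beta_i$. So the even stages refute every polynomial-time algorithm for $\mathrm{CSP}(\Gamma_\alpha)$, and the odd stages refute every reduction from SAT.

Finally, represent elements of $\mathbf C_\alpha$ by four binary integers. All operations reduce to integer arithmetic and to finding the sign of $q\alpha-q'$. If $q,q'$ have at most $n$ bits, simulate $n$ steps of the construction, reaching the stage $i$ with $t_{i-1}\le n<t_i$. Then $e_i\le(n+1)^2$, so $\alpha_i$ is computable in polynomial time, and (1) gives the sign. QED

Chang's algebra $\mathbf C$ is the MV-chain with costs $[0,(1,0)]$ in the lexicographic $\mathbb Z^2$. The chain $\mathbf 2\oplus\mathbf C$ is obtained from it by adding a new least element as a separate component.

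**Theorem 6.2.** *Assume $\mathrm P\ne\mathrm{NP}$. For a variety $V$ of DRLs, the following are equivalent:*

*(i) every effective language over a chain in $V$ is polynomial-time solvable or NP-hard;*

*(ii) $V$ contains neither $\mathbf C$ nor $\mathbf 2\oplus\mathbf C$.*

*Proof.* Suppose that a chain in $V$ has a bounded component with a positive infinitesimal $\delta$. The elements of cost $n\delta$ and $u-n\delta$, for $n\ge0$, together with $\bot$, form a subalgebra isomorphic to $\mathbf C$ or to $\mathbf 2\oplus\mathbf C$. So (ii) implies that all chains in $V$ are commensurable, and Theorem 5.1 gives (i).

Conversely, for every group $G$, the MV-chain with costs $[0,(1,0)]$ in the lexicographic product $\mathbb Z\times G$ embeds in an ultrapower of $\mathbf C$ [FS24, Corollary 2.6]. This applies to $\mathbf C_\alpha$. Hence $\mathbf 2\oplus\mathbf C_\alpha$ also embeds in an ultrapower of $\mathbf 2\oplus\mathbf C$. If (ii) fails, $V$ therefore contains $\mathbf C_\alpha$ or $\mathbf 2\oplus\mathbf C_\alpha$. The language $\Gamma_\alpha$ defines the same problem over both, so (i) fails by Theorem 6.1. QED
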